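# On Non-Linear Operators for Bounded Vector Fields and Incompressible Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sergeant-Perthuis, Maier, Bruna and Oyallon proved that, for $p<\infty$, a continuous operator on the $L^p$ vector fields of a manifold which commutes with diffeomorphisms is a scalar multiplication. They left the case $p=\infty$ open. We settle it: the conclusion holds in every dimension $d\ge2$ and fails for $d=1$. For $p<\infty$ and $d\ge 2$, we obtain their conclusion from a much smaller group, since commutation with volume-preserving diffeomorphisms, or only with Hamiltonian ones, is enough. Finally, on a compact manifold of dimension $d\ge2$, we extend the theorem to the Sobolev spaces $W^{k,p}$ with $k<1+d/p$, and show that it fails for $k>1+d/p$.

## 1 Introduction

Many signals on a domain $\mathcal M$, such as velocities or displacements, are vector fields. A deformation of the domain moves their base points, and it also turns and stretches their values. A layer $M$ of a Neural Network respects a group of deformations when it commutes with this action. Geometric Deep Learning [4] builds such layers from linear operators adapted to the group and from non-linearities, so one would like to know which non-linearities are available.

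For the group of all diffeomorphisms, Sergeant-Perthuis, Maier, Bruna and Oyallon [13] answered this question on $L^p$, $1\le p<\infty$. On scalar fields, the equivariant Lipschitz operators are the point-wise ones. On vector fields, the only equivariant continuous operators are the maps $f\mapsto\lambda f$. We strengthen this second theorem in three ways.

Our first contribution is the case $p=\infty$, raised as a question in [13, Sec. 4]. The scalar theorem is false there. The proof of the vector theorem breaks down as well, because it relies on the density of smooth fields, and an operator on $L^\infty$ can vanish on all continuous fields without being zero. Equivariant operators of this kind do exist in dimension one. We prove that the vector theorem is nevertheless true in all higher dimensions. The last step of the proof uses the uniqueness of invariant means on the torus.

Our second contribution concerns smaller groups, another question of [13]. The changes of variables natural to an incompressible fluid preserve volume, and those of mechanics preserve a symplectic form. Such maps cannot contract a ball, which is the main device of [13], and they do commute with non-local operators on scalar fields. We show that on $L^p$ vector fields, $p<\infty$, they still allow only scalar multiplications.

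Our third contribution locates the amount of smoothness at which non-linear equivariant operators appear. On the Sobolev scale, the threshold is $k=1+d/p$.

Sec. 2 discusses earlier work and fixes notations. The theorems are stated in Sec. 3.1, the intermediate results in Sec. 3.2, and the proofs are concluded in Sec. 3.3. Every lemma not proved in the main text is proved in the Appendix.

## 2 Problem Setup

### 2.1 Related work and motivation

**Diffeomorphism-equivariant operators.** The link between point-wise non-linearities and deformations of $\mathbb R^d$ appears in the work of Bruna and Mallat [5]. The closest result to ours, and to our knowledge the best one so far, is [13, Theorem 2]. It states that on a connected orientable manifold, for $1\le p<\infty$, a continuous operator on $L^p_\omega(\mathcal M,T\mathcal M)$ commuting with all diffeomorphisms that act boundedly is a scalar multiplication. We borrow two ideas from [13]: localizing an operator by shrinking balls, and combining the flowbox theorem with the stabilizer of a vector. We do not use its results.

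**Natural operators.** Differential geometry classifies many equivariant operators on smooth sections, usually assuming locality [9] or multilinearity [6]. We assume neither. Our Lemma 5 glues a sequence of counterexamples on disjoint balls, a device familiar from Peetre-type theorems [9, §19].

**Measure-preserving groups.** Unitary representations of volume-preserving and symplectic diffeomorphisms on $L^2$ spaces, and hence their linear intertwiners, are studied in [14] and [8]. Cavagnari, Savaré and Sodini [7] show that a Lipschitz operator on $L^2$ of a standard atomless probability space, commuting with all measure-preserving isomorphisms, is a function of the value $f(x)$ and of the law of $f$. There the group does not act on the values. In our setting it does, and we use that a map close to the identity can have a prescribed differential outside a small set. This is in the spirit of Alberti's Lusin theorem for gradients [1].

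**Invariant means.** Rosenblatt [11] proved that for $d\ge2$ the integral is the only mean on $L^\infty(\mathbb T^d)$ invariant under the automorphisms of the torus; see also Schmidt [12]. Lemma 10 is this known result, whose short proof we recall.

### 2.2 Notations

Throughout, $\mathcal M$ is a connected smooth Riemannian manifold without boundary, of dimension $d$. It need not be orientable or complete. We fix a measure $\omega$ with a smooth positive density and write $L^p=L^p_\omega(\mathcal M,T\mathcal M)$. When $\mathcal M$ is compact, $W^{k,p}$ is the space of vector fields with $k$ weak derivatives in $L^p$. Equalities between fields hold almost everywhere. Open balls are written $\mathcal B(x,r)$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

A smooth diffeomorphism $\phi$, possibly between open subsets, acts by
$$L_\phi f(x)=d\phi(x)^{-1}f(\phi(x)).$$
An operator $M$ *commutes with* a group if $ML_\phi=L_\phi M$ for every $\phi$ in it. We use four groups:

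- $\mathrm{Diff}_b(\mathcal M)$, the diffeomorphisms with $d\phi$ and $d\phi^{-1}$ bounded. They act boundedly on $L^\infty$. If $\mathcal M$ is compact, this is all of $\mathrm{Diff}(\mathcal M)$.
- $\mathrm{Diff}_c(\mathcal M)$, the compactly supported diffeomorphisms.
- $\mathrm{SDiff}_c(\mathcal M)$, the elements of $\mathrm{Diff}_c(\mathcal M)$ which preserve $\omega$.
- $\mathrm{Ham}_c(\mathcal M)$, when $\mathcal M$ is symplectic, the group generated by the flows of compactly supported Hamiltonians.

An operator is *local* if $f=h$ on an open set $U$ implies $Mf=Mh$ on $U$.

## 3 Main theorems

### 3.1 Theorem statements

**Theorem 1 (Bounded case).** *Let $d\ge2$. A continuous operator $M:L^\infty\to L^\infty$ commutes with $\mathrm{Diff}_b(\mathcal M)$ if and only if there is $\lambda\in\mathbb R$ such that $Mf=\lambda f$ for all $f\in L^\infty$.*

**Theorem 2 (Incompressible and Hamiltonian case).** *Let $d\ge2$ and $1\le p<\infty$. Let $\mathcal G$ be $\mathrm{SDiff}_c(\mathcal M)$ or, if $\mathcal M$ is symplectic, $\mathrm{Ham}_c(\mathcal M)$. A continuous operator $M:L^p\to L^p$ commutes with $\mathcal G$ if and only if there is $\lambda\in\mathbb R$ such that $Mf=\lambda f$ for all $f\in L^p$.*

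**Theorem 3 (Sobolev case).** *Let $\mathcal M$ be compact, $d\ge2$, $1\le p<\infty$, and let $k\ge0$ be an integer with $k<1+d/p$. A continuous operator $M:W^{k,p}\to L^1$ commutes with $\mathrm{Diff}(\mathcal M)$ if and only if there is $\lambda\in\mathbb R$ such that $Mf=\lambda f$ for all $f\in W^{k,p}$.*

The following examples show the role of the hypotheses. Call a finite measurable partition of an open set *spread* if every piece meets every non-empty open subset in positive measure. The usual construction with fat Cantor sets gives spread partitions with any number of pieces.

**Remark 1 (Theorem 1 fails for $d=1$).** In an arc-length coordinate, put
$$f^+(x)=\lim_{r\to0}\operatorname*{ess\,sup}_{\mathcal B(x,r)}f,\qquad f^-(x)=\lim_{r\to0}\operatorname*{ess\,inf}_{\mathcal B(x,r)}f,\qquad Mf=\frac{f^++f^-}{2}.$$
The functions $f^\pm$ are semicontinuous, and $M$ is $1$-Lipschitz on $L^\infty$. Since $\phi'$ is continuous, $(L_\phi f)^\pm$ equals $L_\phi(f^\pm)$ if $\phi'>0$ and $L_\phi(f^\mp)$ if $\phi'<0$. Thus $M$ is equivariant. It fixes continuous fields, yet $M1_D=\frac12$ if $(D,D^c)$ is spread.

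**Remark 2 (Theorem 2 fails for $p=\infty$).** Let $d\geq2$ and let $\omega$ be the Riemannian volume. In a chart where $\omega$ is Lebesgue measure, put
$$\Delta f(x)=\lim_{r\to0}\ \operatorname*{ess\,sup}_{y_1,\dots,y_d\in\mathcal B(x,r)}|\det(f(y_1),\dots,f(y_d))|.$$
Changes of such charts have continuous differentials of determinant $\pm1$. Hence $\Delta f$ is a well-defined upper semicontinuous function, and $\Delta(L_\phi f)=(\Delta f)\circ\phi$ for $\phi\in\mathrm{SDiff}_c(\mathcal M)$. Using at each point a chart which is orthonormal there, we get
$$\|\Delta f-\Delta h\|_\infty\le d\,\max(\|f\|_\infty,\|h\|_\infty)^{d-1}\|f-h\|_\infty .$$
So $Mf=(\Delta f)f$ is continuous and commutes with $\mathrm{SDiff}_c(\mathcal M)$. It vanishes on continuous fields. It does not vanish on a field taking the values $e_1,\dots,e_d$ on a spread partition of a small coordinate ball.

**Remark 3 (Compact supports do not suffice in Theorem 1).** If $\mathcal M$ is not compact, let $c(f)$ be the infimum of $\|f1_{K^c}\|_\infty$ over compact sets $K$. Then $Mf=c(f)f$ is continuous and non-linear, and it commutes with $\mathrm{Diff}_c(\mathcal M)$.

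**Remark 4 (Theorem 3 fails for $k>1+d/p$).** Here $W^{k,p}$ embeds in $C^1$. At a zero $x$ of $f$, the derivative $df(x)$ is an intrinsic endomorphism of $T_x\mathcal M$. Therefore
$$I(f)=\max\big(\{0\}\cup\{|\det df(x)|:f(x)=0\}\big)$$
is invariant under diffeomorphisms. In the $C^1$ topology, $I$ is upper semicontinuous by compactness of $\mathcal M$, and lower semicontinuous because non-degenerate zeros persist. Thus $Mf=I(f)f$ is a continuous, equivariant and non-linear operator on $W^{k,p}$.

**Remark 5 (Scalar fields).** Theorems 1 and 2 have no scalar counterpart. On scalar fields, the non-local operator $f\mapsto\|f\|_pf$ commutes with $\mathrm{SDiff}_c(\mathcal M)$, and with all diffeomorphisms if $p=\infty$.

### 3.2 Proof Sketch

The proof of Theorem 1 has three stages. We first show that $M$ is local, by passing to the limit in a family of diffeomorphisms which collapse balls. We then show that $M$ is linear, by squeezing all directions but one. Finally we exclude linear operators which vanish on smooth fields. The first stage also gives Theorem 3. For Theorem 2, we show instead that $M$ commutes with gauge transformations.

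All three proofs use the following facts. Here $H$ is $SL_d(\mathbb R)$ with $d\ge2$, or the symplectic group of $\mathbb R^d$ with $d$ even. In both cases $H$ is transitive on $\mathbb R^d\setminus\{0\}$.

**Lemma 1 (Linear algebra).**

*(a) Let $(w_v)_{v\in\mathbb R^d}$ be measurable maps from a measure space to $\mathbb R^d$, such that $w_{Av}=Aw_v$ a.e. for each $A\in H$ and each $v$. Then there is a measurable scalar function $\lambda$ such that $w_v=\lambda v$ a.e. for each $v$.*

*(b) $H$ is generated by the matrices $Pe^\Omega P^{-1}$, where $P\in H$ and $\Omega$ is an antisymmetric element of the Lie algebra of $H$.*

**Localization.** In $L^\infty$, a set of small measure cannot be neglected. We therefore need deformations whose action converges uniformly, including near the boundary of the collapsed ball.

**Lemma 2 (Collapse of a ball).** *Let $0<\delta<1$. There are diffeomorphisms $\phi_\epsilon$ of $\mathbb R^d$, $0<\epsilon\le1$, and a diffeomorphism*
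$$\phi_0:\mathbb R^d\setminus\{0\}\to\mathbb R^d\setminus\overline{\mathcal B(0,1)},$$
*all equal to the identity outside $\mathcal B(0,3)$, with $\phi_\epsilon(y)=\phi_0(y)$ for $|y|\ge\epsilon$. Moreover, for $0\le\epsilon\le1$, $0<|y|\le1$ and $m=\max(|y|,\epsilon)$,*
$$\|d\phi_\epsilon(y)^{-1}\|\le\delta^{-1}m^{1-\delta},\tag{1}$$
*and for every smooth field $f$ on $\mathcal B(0,4)$ and every $j\ge0$,*
$$|\nabla^jL_{\phi_\epsilon}f(y)|\le C_{f,j,\delta}\;m^{1-j-(j+1)\delta}.\tag{2}$$

Call a field *admissible* if it is in $L^\infty$, in the setting of Theorem 1, or smooth, in the setting of Theorem 3. The limit operator $L_{\phi_0}$ erases what lies in the unit ball and retains everything else. Showing that $M$ commutes with such limits gives the next lemma.

**Lemma 3 (Locality).** *Let $M$ be continuous and equivariant as in Theorem 1 or Theorem 3. If two admissible fields $f,h$ agree on an open set $U$, then $Mf=Mh$ on $U$.*

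We can now read $M$ in coordinates. Let $\kappa$ be a diffeomorphism from $\mathbb R^d$ onto an open subset of $\mathcal M$. Let $f$ be a field on $\mathbb R^d$, locally bounded or smooth according to the setting. On a bounded open set $V$, define $M_\kappa f=L_\kappa MF$, where $F$ is any admissible field with $L_\kappa F=f$ on $V$. By Lemma 3, this defines a local operator $M_\kappa$ with values in $L^1_{\rm loc}$, and $M_\kappa L_\kappa=L_\kappa M$ on admissible fields.

**Lemma 4 (Image of straightened fields).** *Let $M$ be as in Lemma 3.*

*(a) Let $\psi:U\to V$ be an orientation-preserving diffeomorphism between open subsets of $\mathbb R^d$. If $h=L_\psi f$ on $U$, then $M_\kappa h=L_\psi M_\kappa f$ on $U$.*

*(b) There is $\lambda\in\mathbb R$, independent of $\kappa$, such that $M_\kappa v=\lambda v$ for every constant field $v$, and $M_\kappa f=\lambda f$ on $\{f\ne0\}$ for every smooth $f$.*

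**From smooth to bounded fields.** In the setting of Theorem 1, fix $\kappa$ and put $Tf=M_\kappa f-\lambda f$. The operator $T$ is local, vanishes on constant fields, and commutes with orientation-preserving affine maps. We must prove $T=0$.

**Lemma 5 (Uniform continuity).** *If $(f_n)$ and $(h_n)$ are bounded sequences in $L^\infty(\mathbb R^d,\mathbb R^d)$ and $\|f_n-h_n\|_\infty\to0$, then $\|Tf_n-Th_n\|_\infty\to0$.*

*Proof.* Otherwise, along a subsequence, $|Tf_n-Th_n|>c>0$ on a set of positive measure. Choose pairwise disjoint open balls $B_n\subset\mathcal B(0,1)$. After translating the pair $(f_n,h_n)$, we may assume that this set meets $B_n$ in positive measure. Put
$$F=\sum_l1_{B_l}f_l,\qquad F_n=F+1_{B_n}(h_n-f_n).$$
These fields vanish outside $\mathcal B(0,1)$, and $F_n\to F$ in $L^\infty$. By continuity of $M$, we get $TF_n\to TF$ in $L^\infty(\mathcal B(0,1))$. But locality gives $TF_n-TF=Th_n-Tf_n$ on $B_n$, a contradiction. ∎

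**Lemma 6 (Automatic linearity).** *There is a bounded linear operator $N$ on $L^\infty(\mathbb R^d,\mathbb R)$ such that $Tf=(Nf_1,\dots,Nf_d)$ for every bounded field $f$. It is local, $N1=0$, and $N(u\circ\psi)=(Nu)\circ\psi$ for every orientation-preserving affine map $\psi$.*

*Proof.* We claim that for every non-zero linear form $\ell$ and all bounded fields $f,h$,
$$\ell(f)=\ell(h)\quad\Longrightarrow\quad\ell(Tf)=\ell(Th).\tag{3}$$
Pick $v$ with $\ell(v)=1$. Let $A_n$ be the linear map which fixes $v$ and multiplies $\ker\ell$ by $n$. The matrices $A_n^{-1}$ are bounded, so $L_{A_n}f$ and $L_{A_n}h$ are bounded sequences. Their difference is $\frac1n(f-h)\circ A_n$, which tends to $0$. Since $\ell\circ A_n^{-1}=\ell$, Lemma 5 gives
$$\|\ell(Tf-Th)\|_\infty=\|\ell(TL_{A_n}f-TL_{A_n}h)\|_\infty\to0,$$
which proves (3).

Taking $\ell(x)=x_i$ shows that $(Tf)_i=N_i(f_i)$ for some map $N_i$, with $N_i(0)=0$. Now let $i\ne j$, which is possible because $d\ge2$. Apply (3) to $\ell(x)=x_i+x_j$, $f=ue_i+we_j$ and $h=(u+w)e_i$. This gives Pexider's equation
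$$N_i(u)+N_j(w)=N_i(u+w).$$
Setting $u=0$ shows that all the $N_i$ are equal to a single map $N$, which is then additive.

By Lemma 5 with $h_n=0$, $\|u_n\|_\infty\to0$ implies $\|Nu_n\|_\infty\to0$. Hence $Nu=nN(u/n)$ is bounded for each $u$, and $N$ is a continuous additive map on $L^\infty$. It is therefore bounded and linear. Locality and $N1=0$ are inherited from $T$. For $\psi(x)=Ax+b$, the identity $TL_\psi f=L_\psi Tf$ reads $A^{-1}N(f\circ\psi)=A^{-1}(Nf)\circ\psi$, with $N$ acting on components. This is the last assertion. ∎

The operator $N$ vanishes on step functions, but these are not dense in $L^\infty$. Invariance under shears supplies the missing continuity in $L^1$.

**Proposition 1 (No singular operator).** *Let $d\ge2$. Let $N$ be a local bounded linear operator on $L^\infty(\mathbb R^d,\mathbb R)$ which commutes with composition by integer translations and by $SL_d(\mathbb Z)$. If $N1=0$, then $N=0$.*

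**The incompressible and Hamiltonian case.** Let $M$ be continuous and equivariant as in Theorem 2. Let $H$ be $SL_d(\mathbb R)$ or the symplectic group, according to $\mathcal G$. Every point has a chart in which $\omega$ is Lebesgue measure, respectively in which the symplectic form is standard. We call *adapted* a coordinate ball $U$ which is relatively compact in such a chart. On $U$, the $L^p$ norm is equivalent to the Euclidean one.

For $A\in H$ and a measurable set $S\subset U$, define the gauge transformation
$$G_{A,S}f=1_S\,Af+1_{S^c}f.$$
It changes the values of $f$ without moving any point.

**Lemma 7 (Gauge equivariance).** *$M$ commutes with every $G_{A,S}$.*

The group $H$ cannot shrink a volume, but it can shrink any given vector. This replaces the contraction of balls.

**Lemma 8 (Localization on measurable sets).** *If $f=h$ on a measurable set $D\subset\mathcal M$, then $Mf=Mh$ on $D$.*

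### 3.3 Conclusion of the proofs

Scalar multiplications commute with every $L_\phi$, so only the direct implications need proof.

*Proof of Theorem 1.* Let $\lambda$ be given by Lemma 4. For every $\kappa$, Lemma 6 and Proposition 1 show that $T$ vanishes on bounded fields. By locality, it vanishes on locally bounded fields. Hence $L_\kappa(Mf-\lambda f)=TL_\kappa f=0$ for every $f\in L^\infty$. Countably many such charts cover $\mathcal M$, so $Mf=\lambda f$. ∎

*Proof of Theorem 2.* Let $U$ be adapted, and let $w_v$ be the restriction of $M[v1_U]$ to $U$. Lemma 7 gives $w_{Av}=Aw_v$ for $A\in H$. By Lemma 1(a), $w_v=\lambda v$ for a scalar function $\lambda\in L^p(U)$.

By Lemma 8, $Mf=\lambda f$ on $U$ whenever $f$ takes finitely many values on $U$. Such fields are dense. Passing to subsequences along which inputs and outputs converge almost everywhere, we get $Mf=\lambda f$ on $U$ for all $f$.

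It remains to see that $\lambda$ is constant. Let $B$ be a ball with $\overline B\subset U$, let $\chi\in C_c^\infty(U)$ equal $1$ near $\overline B$, and fix $i$. In the volume case, take $j\ne i$ and the divergence-free field
$$\partial_j(\chi x_j)e_i-\partial_i(\chi x_j)e_j.$$
In the symplectic case, take the field of the Hamiltonian $\chi q$, where $q$ is the linear Hamiltonian of $e_i$. In both cases the flow lies in $\mathcal G$, and for small $t$ it acts on $B$ as the translation by $te_i$.

Equivariance at $f=e_11_U$ now gives $\lambda(x+te_i)=\lambda(x)$ for a.e. $x\in B$. Thus all distributional derivatives of $\lambda$ vanish, and $\lambda$ is constant on $U$. The constants of overlapping adapted balls agree, and $\mathcal M$ is connected. ∎

*Proof of Theorem 3.* By Lemma 4(b), $Mf=\lambda f$ for every smooth $f$ with finitely many zeros. By transversality, these fields are dense among smooth fields, hence in $W^{k,p}$. Both sides are continuous from $W^{k,p}$ to $L^1$. ∎

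## 4 Remarks and conclusion

The absence of non-linear equivariant operators on vector fields, found in [13], does not depend on the density of smooth fields, nor on the freedom to change volumes. It does need one of the two, as Remark 2 shows. For the design of networks, Theorem 2 means that a continuous non-linear layer mapping one $L^p$ velocity field to another, $p<\infty$, cannot commute with all incompressible changes of variables. Three questions remain open.

**The critical exponent.** Theorem 3 and Remark 4 leave out $k=1+d/p$. The bound (2) is then no longer $p$-integrable, and we make no claim in this case.

**Dimension one.** Remark 1 gives a non-trivial equivariant operator on bounded fields, but we have not classified such operators.

**Bounded tensor fields.** Lemma 2 uses that vectors become short when a region is compressed. Covectors become long, so bounded covariant or mixed tensors would require another argument.

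## A Technical Lemmata

*Proof of Lemma 1.* (a) There are finitely many elements of $H$ whose common fixed space is $\mathbb Re_1$. For $SL_d(\mathbb R)$, take $x\mapsto x+x_je_1$ with $j\ge2$. For the symplectic form $\varpi$, take $x\mapsto x+\varpi(a,x)a$, with $a$ in a basis of the $\varpi$-orthogonal of $e_1$.

Hence $w_{e_1}=\lambda e_1$ a.e., and transitivity gives $w_v=\lambda v$ for $v\ne0$. The same elements show that $w_0\in\mathbb Re_1$ a.e., and their conjugates show that $w_0\in\mathbb Re_2$ a.e. So $w_0=0$.

(b) The subgroup generated is normal, and it contains the rotations of a coordinate plane. Every proper normal subgroup of $H$ is contained in $\{\pm I\}$ [3, Ch. IV and V]. ∎

### A.1 Spatial localization (bounded and Sobolev cases)

*Proof of Lemma 2.* Choose a smooth $\theta:(0,\infty)\to(1,\infty)$ with $\theta'>0$, such that $\theta(s)=1+s^\delta$ for $s\le1$ and $\theta(s)=s$ for $s\ge3$. Choose a smooth $\sigma$ on $[0,\infty)$ which is constant on $[0,\frac12]$, with $0\le\sigma'\le1$ and $\sigma(t)=t$ for $t\ge1$. Then $\sigma(t)\ge\max(t,\frac12)$.

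Write $r=|y|$. Put $s=\epsilon\sigma(r/\epsilon)$ if $\epsilon>0$, and $s=r$ if $\epsilon=0$. Define
$$\phi_\epsilon(y)=\frac{\theta(s)}s\,y.$$
We have $s=r$ for $r\ge\epsilon$, and always $r\le s$ and $m/2\le s\le m$.

The matrix $J=d\phi_\epsilon(y)$ is symmetric. Its tangential eigenvalue is $\theta(s)/s$. Its radial eigenvalue is
$$\frac{d}{dr}\Big(\frac{r\theta(s)}s\Big)=t\,\theta'(s)+(1-t)\frac{\theta(s)}s,\qquad t=\frac rs\frac{ds}{dr}\in[0,1].$$
Both are positive, so these radial maps are diffeomorphisms between the stated sets. For $s\le1$, both eigenvalues are at least $\delta s^{\delta-1}$, which gives (1).

For (2), scaling gives $|\nabla^js|\le C_js^{1-j}$. For $s\le1$, the $j$-th derivative of $\theta(s)/s=s^{-1}+s^{\delta-1}$ is $O(s^{-1-j})$. Since $|y|\le s$, the chain rule yields, uniformly in $\epsilon$,
$$\nabla^j\phi_\epsilon=O(s^{-j}),\qquad\nabla^j(f\circ\phi_\epsilon)=O(s^{-j}).$$
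A derivative of order $j$ of $J^{-1}$ is a linear combination of products
$$J^{-1}(\nabla^{j_1}J)J^{-1}\cdots(\nabla^{j_l}J)J^{-1},\qquad j_1+\dots+j_l=j,\quad l\le j.$$
Such a product is $O(s^{(l+1)(1-\delta)-j-l})$, hence $O(s^{1-j-(j+1)\delta})$. Leibniz's rule applied to $J^{-1}(f\circ\phi_\epsilon)$ gives (2). ∎

On a non-compact manifold we have to collapse infinitely many balls at once. For this we use a covering of Whitney type.

**Lemma 9.** *Let $\eta>0$. There are numbers $r_i>0$ and a countable, locally finite family of charts $\kappa_i:\mathcal B(0,4)\to\mathcal M$ such that:*

1. *the singular values of $d\kappa_i$ lie in $[r_i/2,2r_i]$;*
2. *the sets $\kappa_i(\mathcal B(0,1))$ cover $\mathcal M$, and their closures $K_i$ have diameter less than $\eta$;*
3. *the family splits into finitely many classes, within each of which the images are pairwise disjoint.*

*Proof.* Let $R(x)$ be the supremum of the radii $R\le\eta$ such that $\exp_x$ maps the ball of radius $R$ diffeomorphically onto $\mathcal B(x,R)$, with singular values in $[\frac12,2]$. This function is locally bounded away from $0$. Hence
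$$r(x)=\tfrac1{100}\inf_z\big(R(z)+\operatorname{dist}(x,z)\big)$$
is positive, $\frac1{100}$-Lipschitz, and at most $R(x)/100$.

Take a maximal family of points $x_i$ for which the balls $\mathcal B(x_i,r_i/3)$ are disjoint, where $r_i=r(x_i)$. It is countable. Put $\kappa_i(y)=\exp_{x_i}(r_iy)$ in an orthonormal frame. Property 1 and the diameter bound are clear. By maximality, every $x$ satisfies $\operatorname{dist}(x,x_i)<(r(x)+r_i)/3$ for some $i$. The Lipschitz bound then gives $\operatorname{dist}(x,x_i)<r_i$, which proves property 2.

If the images of $\kappa_i$ and $\kappa_j$ meet, then $\operatorname{dist}(x_i,x_j)<4(r_i+r_j)$. It follows that $r_i/2\le r_j\le2r_i$ and $\operatorname{dist}(x_i,x_j)<12r_i$. For fixed $i$, these points $x_j$ are $r_i/6$-separated. Their preimages under $\exp_{x_i}$ are therefore $r_i/12$-separated points in a Euclidean ball of radius $12r_i$, and their number is bounded in terms of $d$. This gives local finiteness, and a greedy colouring gives property 3. ∎

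*Proof of Lemma 3.* In the bounded case take $\delta=\frac12$. In the Sobolev case, choose $\delta$ so small that $a=1-k-(k+1)\delta$ satisfies $ap>-d$. This is possible because $k<1+d/p$.

**Step 1: erasing one class of balls.** Let $I$ be a subset of one class in Lemma 9, and let $K=\bigcup_{i\in I}K_i$. We show that for admissible $f,h$,
$$f=h\text{ on }K^c\quad\Longrightarrow\quad Mf=Mh\text{ on }K^c.\tag{4}$$

Let $\Phi_\epsilon$ equal $\kappa_i\phi_\epsilon\kappa_i^{-1}$ on the image of $\kappa_i$ for $i\in I$, and the identity elsewhere. For $\epsilon>0$, it belongs to $\mathrm{Diff}_b(\mathcal M)$, by local finiteness and property 1. The map $\Phi_0$ is a diffeomorphism from $\mathcal M\setminus\{\kappa_i(0):i\in I\}$ onto $K^c$. For any field $F$, the fields $L_{\Phi_\epsilon}F$ and $L_{\Phi_0}F$ agree outside
$$Z_\epsilon=\bigcup_{i\in I}\kappa_i\big(\overline{\mathcal B(0,\epsilon)}\big).$$
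In particular, $L_{\Phi_\epsilon}F\to L_{\Phi_0}F$ almost everywhere.

For admissible $f$, the convergence also holds in the domain of $M$. In the bounded case, (1) gives
$$\|L_{\Phi_\epsilon}f-L_{\Phi_0}f\|_\infty\le8\delta^{-1}\epsilon^{1-\delta}\|f\|_\infty.$$
In the Sobolev case, $I$ is finite. For $0<\epsilon'<\epsilon$, the smooth field $L_{\Phi_\epsilon}f-L_{\Phi_{\epsilon'}}f$ is supported in $Z_\epsilon$. By (2), its derivatives of order at most $k$ are bounded in each chart by $C(1+|y|^a)$, whose $p$-th power is integrable near $0$. So $L_{\Phi_\epsilon}f$ is Cauchy in $W^{k,p}$ as $\epsilon\to0$, with limit $L_{\Phi_0}f$.

Letting $\epsilon\to0$ in $ML_{\Phi_\epsilon}f=L_{\Phi_\epsilon}Mf$, we obtain
$$ML_{\Phi_0}f=L_{\Phi_0}Mf.$$
Two fields have the same image under $L_{\Phi_0}$ exactly when they agree on $K^c$. This proves (4).

**Step 2: general open sets.** Let $f=h$ on $U$, and let $\mathcal B(x,2\eta)\subset U$. Apply Lemma 9 with this $\eta$, and take a smooth partition of unity $(\chi_i)$ subordinate to the sets $\kappa_i(\mathcal B(0,1))$. Split the indices with $K_i\not\subset U$ according to their classes, into $I_1,\dots,I_n$. None of these $K_i$ meets $\mathcal B(x,\eta)$. The fields
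$$f_l=f+\sum_{i\in I_1\cup\dots\cup I_l}\chi_i\,(h-f)$$
are admissible, with $f_0=f$ and $f_n=h$. By (4), $Mf_l=Mf_{l-1}$ on $\mathcal B(x,\eta)$ for each $l$. Thus $Mf=Mh$ on $\mathcal B(x,\eta)$, and countably many such balls cover $U$. ∎

### A.2 Action on straightened fields

*Proof of Lemma 4.* (a) An element of $\mathrm{Diff}_c(\mathbb R^d)$, transported by $\kappa$, extends by the identity to $\mathcal M$. So $M_\kappa$ commutes with $\mathrm{Diff}_c(\mathbb R^d)$. Every germ of an orientation-preserving diffeomorphism of $\mathbb R^d$ is the germ of an element of $\mathrm{Diff}_c(\mathbb R^d)$ [10]. By locality, the claimed identity therefore holds near each point of $U$.

(b) By (a), for constant $v$ the locally integrable field $M_\kappa v$ is translation invariant, hence a constant $w_v$. By (a) again, $w_{Av}=Aw_v$ for $A\in SL_d(\mathbb R)$. Lemma 1(a) gives $w_v=\lambda_\kappa v$ for some $\lambda_\kappa\in\mathbb R$.

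Let $f$ be smooth with $f(x)\ne0$. The flowbox theorem gives a diffeomorphism $\psi$ defined near $x$ such that $f=L_\psi e_1$ there. Changing the sign of its second component if necessary, we may assume that $\psi$ preserves orientation. Then, near $x$,
$$M_\kappa f=L_\psi(\lambda_\kappa e_1)=\lambda_\kappa f.$$

If two charts overlap, apply this to a compactly supported smooth field on $\mathcal M$ which is non-zero at a common point. Their constants agree, so $\lambda_\kappa$ is independent of $\kappa$ by connectedness. ∎

### A.3 Invariant means and singular operators

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure.

**Lemma 10 (Rosenblatt [11]).** *Let $d\ge2$, and let $\mu$ be a positive linear functional on $L^\infty(\mathbb T^d)$ invariant under $SL_d(\mathbb Z)$. Then $\mu(u)=\mu(1)\int u$ for all $u$.*

*Proof.* If $\mu(1)=0$ then $\mu=0$, so we may assume $\mu(1)=1$. Fix $u$. Let $\Sigma$ be the finite set of shears $x\mapsto x+x_je_i$, $i\ne j$. We first find probability densities $h_n$ such that
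$$\int h_nu\to\mu(u),\qquad\|h_n\circ\gamma-h_n\|_1\to0\quad(\gamma\in\Sigma).$$

As $h$ ranges over probability densities, the points $\big((h\circ\gamma-h)_\gamma,\int hu-\mu(u)\big)$ form a convex subset of $(L^1)^\Sigma\times\mathbb R$. Suppose that $0$ is not in its closure. The Hahn–Banach theorem gives $w_\gamma\in L^\infty$ and $t\in\mathbb R$ such that
$$w=\sum_\gamma(w_\gamma\circ\gamma^{-1}-w_\gamma)+t\,(u-\mu(u))$$
satisfies $\int hw\ge1$ for every $h$. Then $w\ge1$, whereas invariance gives $\mu(w)=0$. This contradiction proves that the $h_n$ exist.

Put $\xi_n=\sqrt{h_n}$. Then $\|\xi_n\circ\gamma-\xi_n\|_2^2\le\|h_n\circ\gamma-h_n\|_1\to0$. Define probability measures on $\mathbb Z^d$ by $\nu_n(E)=\sum_{z\in E}|\hat\xi_n(z)|^2$. As $\Sigma$ is stable under transposition, Parseval's identity gives $\nu_n(\gamma E)-\nu_n(E)\to0$ for all $E\subset\mathbb Z^d$ and $\gamma\in\Sigma$. The same then holds for powers of $\gamma$.

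For $i\ne j$, let $E_{ij}=\{z:z_j\ne0,\ |z_i|\le|z_j|\}$. Its images under $z\mapsto z+3lz_je_i$, $l\in\mathbb N$, are pairwise disjoint, because on the $l$-th image $z_i/z_j\in[3l-1,3l+1]$. Hence $\nu_n(E_{ij})\to0$.

The sets $E_{ij}$ cover $\mathbb Z^d\setminus\{0\}$, so $\hat\xi_n(0)\to1$. Thus $\xi_n\to1$ in $L^2$, so $h_n\to1$ in $L^1$, and $\mu(u)=\int u$. ∎

*Proof of Proposition 1.* Since $N$ commutes with integer translations, it restricts to an operator on $L^\infty(\mathbb T^d)$, which commutes with $SL_d(\mathbb Z)$.

We use the Riesz–Kantorovich theorem [2, Ch. 1]. It states that if a linear operator $N$ from a vector lattice to a Dedekind complete vector lattice maps order intervals to order bounded sets, then
$$|N|u=\sup\{|Nw|:|w|\le u\},\qquad u\ge0,$$
extends to a positive linear operator. It applies here, since $L^\infty(\mathbb T^d)$ is Dedekind complete and $|Nw|\le\|N\|\,\|u\|_\infty$ whenever $|w|\le u$.

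Composition by an element of $SL_d(\mathbb Z)$ is a lattice automorphism which commutes with $N$, so it commutes with $|N|$. Therefore $\mu(u)=\int|N|u$ is a positive invariant functional. By Lemma 10,
$$\|Nw\|_1\le\mu(|w|)=\mu(1)\,\|w\|_1\qquad\text{for all }w\in L^\infty(\mathbb T^d).$$

Suppose that $w$ is constant on each cube of a dyadic grid. Locality and $N1=0$ give $Nw=0$ in the interior of every cube, hence almost everywhere. Such functions are dense for the $L^1$ norm, so $N$ vanishes on $L^\infty(\mathbb T^d)$.

Finally, on any open unit cube, a bounded function on $\mathbb R^d$ agrees with a periodic one. By locality, $N=0$. ∎

### A.4 Gauge transformations (incompressible and Hamiltonian case)

*Proof of Lemma 7.* For fixed $S$, the matrices $A\in H$ such that $M$ commutes with $G_{A,S}$ form a subgroup. By Lemma 1(b), it is enough to treat $G_{A^{-1},S}$ when $A=Pe^\Omega P^{-1}$, with $\Omega$ antisymmetric.

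**Step 1: turning one ellipsoid.** Let $E=c+P\mathcal B(0,r)$, with $\overline E\subset U$. The map $\tau(x)=c+A(x-c)$ preserves $E$ and Lebesgue measure. Define a bounded linear operator on $L^p$ by
$$R_Ef=1_E\,A^{-1}(f\circ\tau)+1_{E^c}f.$$
We show that $M$ commutes with $R_E$.

Use the coordinate $z=P^{-1}(x-c)$, in which the volume, respectively the symplectic form, is still standard. For $n\geq2$, let $\chi_n$ be a smooth radial function, compactly supported in $\{|z|<r\}$ and equal to $1$ on $E_n=\{|z|<r(1-\frac1n)\}$. In the volume case, let $\psi_n$ be the time-one flow of $\chi_n(z)\Omega z$. This field is divergence-free because $\chi_n$ is radial and $\Omega$ is antisymmetric. In the symplectic case, let $\psi_n$ be the time-one flow of the Hamiltonian $\chi_nQ$, where $Q$ is the quadratic Hamiltonian of $z\mapsto\Omega z$.

In both cases $\psi_n\in\mathcal G$. It equals $\tau$ on $E_n$ and the identity outside $E$, so it preserves the shell $E\setminus E_n$. If $f$ vanishes on one of these shells, then $L_{\psi_n}f=R_Ef$ for all large $n$, and so
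$$MR_Ef=L_{\psi_n}Mf.$$
The right-hand side equals $R_EMf$ outside $E\setminus E_n$. Letting $n\to\infty$ gives $MR_Ef=R_EMf$. Such fields $f$ are dense because $p<\infty$, so the identity holds on all of $L^p$.

**Step 2: turning many small ellipsoids.** By outer regularity and Vitali's covering theorem, there is for each $n$ a finite disjoint family of such ellipsoids, of diameter less than $1/n$, whose union $S_n$ satisfies $\omega(S_n\triangle S)\to0$. Let $R_n$ be the product of the corresponding operators $R_E$. It commutes with $M$. Its norm is bounded independently of $n$, since the ellipsoids are disjoint and each $\tau$ preserves Lebesgue measure.

Let $f$ be continuous and compactly supported. Points move by less than $1/n$, so $R_nf-G_{A^{-1},S_n}f$ tends to $0$ uniformly, and it vanishes outside $U$. Also $G_{A^{-1},S_n}f\to G_{A^{-1},S}f$ in $L^p$. By density and the uniform bound, $R_nf\to G_{A^{-1},S}f$ for every $f\in L^p$. We conclude by passing to the limit in $MR_nf=R_nMf$. ∎

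*Proof of Lemma 8.* It is enough to show, for every $f$ and every measurable $S$, that
$$M[f1_{S^c}]=Mf\quad\text{on }S^c,\tag{5}$$
and then to take $S=D^c$.

Suppose first that $S$ lies in an adapted ball, and that $f$ equals a constant $v$ on $S$. By transitivity, there are $A_n\in H$ with $A_nv=v/n$. Then $G_{A_n,S}f\to f1_{S^c}$ in $L^p$. By Lemma 7, $MG_{A_n,S}f=G_{A_n,S}Mf$, which equals $Mf$ on $S^c$. Continuity of $M$ gives (5).

If $f$ takes finitely many values on $S$, remove its level sets in $S$ one after the other. No removal changes the output on $S^c$, so (5) holds. By density and continuity, it then holds for every $f$.

Finally, any measurable $S$ is a countable disjoint union of sets $S_1,S_2,\dots$, each contained in an adapted ball. Removing the first $n$ of them gives $M[f1_{(S_1\cup\dots\cup S_n)^c}]=Mf$ on $S^c$. These inputs converge to $f1_{S^c}$ by dominated convergence, which proves (5). ∎
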